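\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{proposition}[definition]{Proposition}

\newcommand{\nats}{\mathbb{N}}
\newcommand{\ints}{\mathbb{Z}}
\newcommand{\qATL}{\textup{QATL}}
\newcommand{\qATLs}{\textup{QATL}^*}
\newcommand{\coal}[1]{\langle\!\langle #1\rangle\!\rangle}
\newcommand{\fl}[1]{\lfloor #1\rfloor}
\newcommand{\ce}[1]{\lceil #1\rceil}
\newcommand{\mw}{\mathsf{m}}
\newcommand{\model}{\mathcal{M}}
\newcommand{\game}{\mathcal{G}}
\newcommand{\auta}{\mathcal{A}}
\newcommand{\autb}{\mathcal{B}}
\newcommand{\autc}{\mathcal{C}}

\title{Parameter Synthesis for Quantitative Alternating-time Temporal Logic on One-counter Game Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

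\begin{document}
\maketitle

\begin{abstract}
In the logics $\qATL$ and $\qATLs$, the objective of a coalition may compare an unbounded counter with thresholds and test its residues modulo constants. We study parameter synthesis for these logics on one-counter game models. Some thresholds, residues, moduli, increments and decrements are unknown, and we ask whether they can be chosen so that a formula holds. Assuming that each unknown has just one of these five roles, we determine whether the problem is decidable for every choice of bounds on the number of unknowns in each role. The main boundary lies between two and three moduli. If the edge weights are known, synthesis for $\qATLs$ is decidable with two unknown moduli and any number of unknown thresholds and residues. With three unknown moduli and no other unknowns it is undecidable, already for a fixed $\qATL$ formula, one player and a counter that is only ever increased by one. The reason is that a finite automaton observing three periodic signals can extract from them any given number of further signals, whose frequencies can be chosen freely over a finite horizon. As a byproduct, it is undecidable whether a finite automaton accepts a prefix of some pair of Sturmian words of intercept zero. For a single such word the question is decidable.
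\end{abstract}

\section{Introduction}

Bulling and Goranko \cite{BG13} added arithmetic constraints to alternating-time temporal logic \cite{AHK02} in order to reason about qualitative goals and accumulated resources together. Model-checking the resulting logics $\qATL$ and $\qATLs$ is undecidable in general. Vester \cite{Ves14} showed that it is decidable, and found its complexity, when there is one counter $r$ and the constraints are comparisons such as $r\le c$ and congruences $r\equiv_k c$.

These algorithms need every number in the model and in the formula to be given. Often, though, the numbers are what a designer is looking for. Suppose that $r$ is the stock of a warehouse, and consider
\[
\coal{\{\texttt{ctrl}\}}\,\mathbf{G}\big(r\le c\ \wedge\ (\text{Ship}\rightarrow r\equiv_k 0)\ \wedge\ (r\equiv_l e\rightarrow\mathbf{X}\,\text{Inspect})\big).
\]
We would like to find a capacity $c$, a pallet size $k$ and an inspection schedule $(l,e)$ for which the controller can meet this specification. The size of a delivery, which is an edge weight of the model, may be open as well. This is the \emph{parameter synthesis} problem. Since the logics are closed under negation, it also covers the question of whether a design is correct for all values of its constants.

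Unknown moduli look harmless. They cannot change the counter, and for each choice of their values they only colour the natural numbers periodically. We show that two of them can indeed be handled, but that three are enough to encode arbitrary Diophantine equations.

\subsection{Contribution}

We distinguish five kinds of parameters: thresholds, residues, moduli, increments and decrements. Each parameter has one kind. Our two main results concern models whose edge weights are known.
\begin{itemize}
\item Synthesis for $\qATLs$ is decidable with two unknown moduli and any number of unknown thresholds and residues (Theorem~\ref{thm:two}).
\item Synthesis is undecidable with three unknown moduli and no other parameters. This holds for a fixed $\qATL$ formula on one-player models in which every weight is $+1$ (Theorem~\ref{thm:three}).
\end{itemize}
For the second result, three numbers must store arbitrarily many variables, in a form that a finite automaton can read in one pass. We store the variables in the remainders of Euclid's algorithm on two frequencies, taken modulo a third frequency. The construction uses only the order in which the multiples of the three numbers occur. It therefore also gives undecidability results for pairs of Sturmian words, for billiards in a cube and for the powers of three unknown bases (Corollary~\ref{cor:words}).

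We then treat unknown weights, using more familiar arguments. This completes a classification of the decidable cases by the number of parameters of each kind (Theorem~\ref{thm:all}). Section~\ref{sec:concl} contains an overview.

\subsection{Related work}

For one-counter automata with parametric updates, reachability \cite{HKOW09} and synthesis for $\omega$-regular properties of all runs \cite{PR22} are decidable. Model-checking CTL is undecidable when unknown amounts can be both added and subtracted \cite{GHOW10}. Parametric comparisons are studied in \cite{BQS19,PR22}. The automata of \cite{GH21} have parametric updates, parametric comparisons and divisibility tests, but the moduli of these tests are constants. To our knowledge, the decidability boundary for unknown moduli has not been determined before. The existential theory of addition and divisibility is decidable with any number of unknown divisors \cite{Lip78}, so our lower bound depends on the automaton seeing all the multiples in order.

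The multiples of two numbers interleave as in a Sturmian word. It is decidable whether an automaton accepts some Sturmian word \cite{BH23,BKV25}, and the case of two moduli with \emph{known} residues is close to these results. Unknown residues lead to rotations with several marked points that are tied together by linear equations. To handle them we combine induction on rotations in the style of Rauzy \cite{Rau79} with the fact that addition in Ostrowski numeration has bounded carries. The latter idea comes from \cite{BSS21,HMO24}.

On three frequencies, the closest results concern one structure at a time. For example, the monadic second-order (MSO) theory of $(\nats,<,2^\nats,3^\nats,6^\nats)$ is decidable, and so is that of $(\nats,<,2^\nats,3^\nats,5^\nats)$ under Schanuel's conjecture \cite{BKN24}. We show that the common theory of all such structures is undecidable. Continued fractions were used as a storage device in a hardness proof in \cite{NP17}, where addition is available in the logic. Obtaining multiplication from the least common multiple of $x$ and $x+1$ goes back to Robinson \cite{Rob49}.

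\section{Preliminaries}

We write $[C]$ for the truth value in $\{0,1\}$ of a condition $C$, and $\{\gamma\}$ for the fractional part of a real number $\gamma$. A \emph{valuation} $\nu$ maps the parameters to natural numbers, and the modulus parameters to positive ones.

\begin{definition}
A parametric one-counter game model $\model$ consists of a finite set $S$ of states partitioned among a finite set $\Pi$ of players, a labelling of the states with propositions, and a finite set of transitions $(s,v,s')$. The weight $v$ is an integer, or $+y$ for an increment parameter $y$, or $-y$ for a decrement parameter $y$.
\end{definition}

A valuation turns $\model$ into a model $\model^\nu$ in the sense of \cite{Ves14}. Its configurations are the pairs $(s,n)\in S\times\nats$. The owner of $s$ picks a transition $(s,v,s')$ with $n+v\ge0$ and moves to $(s',n+v)$. If there is no such transition, we let the configuration repeat forever. Strategies may depend on the whole history.

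A \emph{parity game} is played by Verifier and Falsifier on a graph whose moves carry finitely many colours from $\nats$. Verifier wins an infinite play if the least colour that occurs infinitely often is even. We use the following known results.
\begin{enumerate}
\item[(K1)] Parity games are determined. The winning region of Verifier is defined in the game graph by an MSO formula that can be computed from the set of colours \cite{EJ91,Wal02}.
\item[(K2)] From an MSO sentence on $\omega$-words over $\Sigma$ one can compute a morphism $h$ from $\Sigma^*$ to a finite monoid $M$ and a set $F\subseteq M$ such that, for non-empty $w$, the word $w^\omega$ satisfies the sentence if and only if $h(w)\in F$ \cite{Buc62}.
\item[(K3)] Presburger arithmetic is decidable. Each formula is effectively equivalent to a Boolean combination of linear inequalities and congruences. Each definable subset of $\nats^d$ is effectively a finite union of linear sets $b+\nats p_1+\dots+\nats p_e$ with $b,p_i\in\nats^d$ \cite{Pre29,GS66}.
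\item[(K4)] It is undecidable whether a polynomial equation with integer coefficients has a solution in positive integers \cite{Mat70}.
\end{enumerate}

\section{Parametric quantitative alternating-time temporal logic}
\label{sec:logic}

A \emph{counter constraint} has one of two forms. The first is $r\bowtie c$, where ${\bowtie}\in\{<,\le,=,\ge,>\}$ and $c$ is an integer or a threshold parameter. The second is $r\equiv_k c$, where $k$ is a positive integer or a modulus parameter and $c$ is an integer or a residue parameter. The state formulas $\varphi$ and path formulas $\Psi$ of $\qATLs$ are given by
\[
\varphi::=p\mid\xi\mid\neg\varphi\mid\varphi\vee\varphi\mid\coal{A}\Psi
\qquad\quad
\Psi::=\varphi\mid\neg\Psi\mid\Psi\vee\Psi\mid\mathbf{X}\Psi\mid\Psi\,\mathbf{U}\,\Psi
\]
where $p$ is a proposition, $\xi$ is a counter constraint and $A\subseteq\Pi$. The operators $\mathbf F$ and $\mathbf G$ are the usual abbreviations. In $\qATL$, the formula following $\coal{A}$ must have the form $\mathbf{X}\varphi$, $\mathbf{G}\varphi$ or $\varphi_1\mathbf{U}\varphi_2$.

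Once a valuation is fixed, a constraint is evaluated at $(s,n)$ by reading $r$ as $n$. Path formulas are evaluated on plays as in LTL. The formula $\coal{A}\Psi$ holds at a configuration if the players in $A$ have strategies under which all plays from there satisfy $\Psi$.

\begin{definition}
The synthesis problem asks, given $\model$, a configuration $(s,n)$ and a state formula $\varphi$, whether $\model^\nu,s,n\models\varphi^\nu$ for some valuation $\nu$.
\end{definition}

Each single valuation can be checked by \cite{Ves14}. Hence a suitable valuation can be found by enumeration whenever one exists.

We will use the standard \emph{product game} for a formula $\coal{A}\Psi$. View $\Psi$ as an LTL formula over its maximal state subformulas and translate it into a deterministic parity automaton \cite{WVS83,Pit07}. A position $(s,z,n)$ consists of a configuration and a state $z$ of the automaton. It belongs to Verifier if the owner of $s$ is in $A$. A move performs a step of the model, updates $z$ with the truth values of the subformulas at $(s,n)$, and has the colour of $z$. Then $\coal{A}\Psi$ holds at $(s,n)$ exactly when Verifier wins from $(s,z_0,n)$, where $z_0$ is the initial state.

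\section{Synthesis with two unknown moduli}

Let the moduli be $k\le l$, and cut $\nats$ into blocks of length $k$. The congruence constraints inside a block are determined by the starting point of the block modulo $l$. From one block to the next, this point is rotated by $k$. We first solve a decision problem about such rotations and then reduce synthesis to it.

\subsection{Euclid's algorithm on marked rotations}

A \emph{marked rotation} is a tuple $\rho=(l,t,c_1,\dots,c_s)\in\nats^{s+2}$ with $t<l$ and $c_j<l$ for all $j$. The numbers $c_j$ are its marks. A point $x\in\{0,\dots,l-1\}$ has the letter
\[
\lambda_\rho(x)=([x<t],[x<c_1],\dots,[x<c_s])\in\{0,1\}^{s+1}.
\]
Put $x_n=nt\bmod l$ and $N=l/\gcd(l,t)$. The \emph{orbit} $x_0,\dots,x_{N-1}$ lists all multiples of $\gcd(l,t)$ below $l$. The word of $\rho$ is $w(\rho)=\lambda_\rho(x_0)\cdots\lambda_\rho(x_{N-1})$.

\begin{lemma}\label{lem:rot}
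Given a Presburger-definable set $P$ of marked rotations and a regular language $L$, it is decidable whether $w(\rho)\in L$ for some $\rho\in P$.
\end{lemma}

\begin{proof}
\emph{Normal form.} The single rotation with $l=1$ is tested separately. To the others we add a mark with value $1$. The new bit is set in the first letter of $w(\rho)$ and in no other. Annotate the words of $L$ in the same way and close the result under cyclic shifts. The language remains regular and the answer does not change.

By (K3) we may assume that $P$ consists of the vectors $b+\sum_i n_ip_i$ with $n_i\in\nats$, where all $p_i\ne0$. Since $l$ exceeds all other coordinates throughout $P$, the first coordinates of $b$ and of every $p_i$ are positive. Thus $n_i<l$, and we can add the $n_i$ as further marks which $L$ ignores. Now $P$ is the set of all marked rotations satisfying a finite system $E_0$ of equations
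\begin{equation}\label{eq:lin}
\kappa+\textstyle\sum_j\mu_jc_j=Al+Bt
\end{equation}
with integer coefficients. Let $\Lambda$ bound $|\kappa|+\sum_j|\mu_j|$ for all these equations, and let $H\ge4\Lambda$ bound all $|A|$ and $|B|$.

Write $L=h^{-1}(F)$ for a morphism $h$ onto a finite monoid $M$. Since $L$ is closed under cyclic shifts, $mm'\in F$ if and only if $m'm\in F$. Let $M^{+}$ be $M$, and let $M^{-}$ be $M$ with the multiplication reversed. For a sign $\varepsilon$ and a map $f\colon\{0,1\}^{s+1}\to M$, say that $(\varepsilon,f)$ \emph{accepts} $\rho$ if the product $f(\lambda_\rho(x_0))\cdots f(\lambda_\rho(x_{N-1}))$, taken in $M^\varepsilon$, lies in $F$.

\emph{One step.} Suppose $t>0$. Divide with remainder to get $l=at+t'$ and $c_j=d_jt+c_j'$, and put $\rho'=(t,t',c_1',\dots,c_s')$. Let $x<t$ and $\lambda_{\rho'}(x)=(b_0,\dots,b_s)$. For $n\in\nats$ we have
\begin{equation}\label{eq:col}
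x+nt<l\iff n<a+b_0,\qquad\quad x+nt<c_j\iff n<d_j+b_j .
\end{equation}
Call the points $x,x+t,x+2t,\dots$ below $l$ the \emph{column} of $x$. By \eqref{eq:col}, the product in $M^\varepsilon$ along this column is
\begin{equation}\label{eq:f}
f'(b_0,\dots,b_s)=\prod_{n=0}^{a+b_0-1}f\big([n=0],[n<d_1+b_1],\dots,[n<d_s+b_s]\big).
\end{equation}
The orbit of $\rho$ is a sequence of columns, and the column of $x$ is followed by that of $(x-t')\bmod t$. So the columns are indexed by the orbit of $\rho'$, in the opposite cyclic order. It follows that $(\varepsilon,f)$ accepts $\rho$ if and only if $(-\varepsilon,f')$ accepts $\rho'$. Also, $\rho$ satisfies \eqref{eq:lin} if and only if $\rho'$ satisfies the equation with the same $\kappa$ and $\mu_j$ and with the coefficients
\begin{equation}\label{eq:carry}
A'=Aa+B-\textstyle\sum_j\mu_jd_j,\qquad B'=A .
\end{equation}

\emph{The coefficients stay bounded.} Start with a rotation that satisfies \eqref{eq:lin}, and repeat the step until the second coordinate is $0$. After $i$ steps the first two coordinates are consecutive remainders $r_i,r_{i+1}$ of Euclid's algorithm. The coefficients are $A_i,A_{i-1}$, where $A_0=A$ and $A_{-1}=B$. The left-hand side has absolute value at most $\Lambda r_i$, so $|A_i|\le\Lambda+|A_{i-1}|\,r_{i+1}/r_i$. Applying this twice and using $r_{i+2}\le r_i/2$ gives
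\[
|A_{i+1}|\le2\Lambda+|A_{i-1}|/2 .
\]
Hence $|A_i|\le H$ for all $i$.

\emph{A finite graph.} A node is a tuple $(\varepsilon,f,e,E)$. Here $e\in\{0,1\}^{s+1}$, and $E$ is a system with the left-hand sides of $E_0$ and with coefficients $A,B\in[-H,H]$. A marked rotation $\rho$ \emph{realises} the node if $(\varepsilon,f)$ accepts $\rho$, $\rho$ satisfies $E$, and $e=([0<t],[c_1<t],\dots,[c_s<t])$. A node is initial if $\varepsilon=+$, $f$ agrees with $h$, and $E=E_0$. We must decide whether some initial node is realised. A node is final if it is realised by a rotation with $t=0$. The word of such a rotation has one letter, so finality is a Presburger condition.

Draw an edge from $(\varepsilon,f,e,E)$ to $(-\varepsilon,f',e',E')$ if $e_0=1$ and there are integers $a\ge1$ and $d_j\ge0$ such that \eqref{eq:f} holds, \eqref{eq:carry} holds for each equation, and
\begin{equation}\label{eq:bits}
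1<a+e_0',\qquad d_j<a+e_j',\qquad e_j=[d_j=0]\qquad(1\le j\le s).
\end{equation}
The existence of an edge is again a Presburger condition. Indeed, once the order of the numbers $1$, $d_j+b_j$ and $a+b_0$ is fixed, \eqref{eq:f} is a product of at most $s+2$ powers with exponents linear in $a$ and the $d_j$, and the powers of an element of $M$ are ultimately periodic.

If an initial node is realised, then Euclid's algorithm traces a path from it to a final node, by the bound on the coefficients. Conversely, suppose that $\rho'=(l',t',c_1',\dots,c_s')$ realises the target of an edge with witnesses $a,d_j$. Put
\[
\rho=(al'+t',\ l',\ d_1l'+c_1',\ \dots,\ d_sl'+c_s').
\]
The first two conditions in \eqref{eq:bits} say that $\rho$ is a marked rotation. One step takes $\rho$ to $\rho'$ with quotients $a,d_j$, so $\rho$ realises the source of the edge. Thus an initial node is realised if and only if a final node is reachable from it.
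\end{proof}

\subsection{Decidability}

We now return to sets of counter values. Residue classes are taken inside $\nats$.

\begin{proposition}\label{prop:mso}
Given an MSO formula $\psi(X_1,\dots,X_p,Y_1,\dots,Y_q)$ over $(\nats,<)$, it is decidable whether there are $k,l\ge1$, residue classes $X_i$ modulo $k$ and residue classes $Y_j$ modulo $l$ that satisfy $\psi$.
\end{proposition}

\begin{proof}
By symmetry it suffices to treat $k\le l$. Let $u_i<k$ and $v_j<l$ be the residues. For $x<l$, let $U(x)$ be the word of length $k$ whose position $y\in\{0,\dots,k-1\}$ is labelled $X_i$ if $y=u_i$, and $Y_j$ if $x+y\in\{v_j,v_j+l\}$. With $t=k\bmod l$ and $x_n$, $N$ as above, the sets are described by the $\omega$-word $(U(x_0)\cdots U(x_{N-1}))^\omega$. Take $h$, $M$ and $F$ from (K2). We must decide whether $h(U(x_0))\cdots h(U(x_{N-1}))$ can lie in $F$.

The word $U(x)$ has at most $p+q$ labelled positions, and the image of a run of unlabelled positions is ultimately periodic in its length. So for each $m\in M$, the statement $h(U(x))=m$ is a Presburger formula in $x,k,l,\bar u,\bar v$. By (K3), these formulas are Boolean combinations of $s$ inequalities in total and of congruences whose moduli divide some $\pi$. When $k,l,\bar u,\bar v$ are fixed, each inequality changes its truth value at most once as $x$ grows. Hence there are $c_1,\dots,c_s<l$ and a map $g\colon\{0,1\}^s\times\ints/\pi\ints\to M$ with
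\begin{equation}\label{eq:g}
h(U(x))=g([x<c_1],\dots,[x<c_s],\,x\bmod\pi)\quad\text{for all }x<l .
\end{equation}

We go through the finitely many choices of $g$, $t\bmod\pi$ and $l\bmod\pi$. For each choice, let $P$ be the set of marked rotations $(l,t,c_1,\dots,c_s)$ with these residues such that \eqref{eq:g} holds for some $k\le l$ with $t=k\bmod l$ and some $\bar u,\bar v$. This set is Presburger-definable. Since
\[
x_{n+1}=x_n+t-l\cdot[x_{n+1}<t],
\]
a finite automaton reading the word of the rotation can keep track of $x_n\bmod\pi$. By \eqref{eq:g} it can then compute the product and test whether it lies in $F$. Lemma~\ref{lem:rot} finishes the proof.
\end{proof}

\begin{theorem}\label{thm:two}
Synthesis for $\qATLs$ is decidable for instances with known weights, at most two modulus parameters and any number of threshold and residue parameters.
\end{theorem}

\begin{proof}
Represent the threshold and residue parameters by first-order variables. For each constraint $r\equiv_k c$ with unknown $k$, take a set variable that ranges over the classes modulo $k$, and require it to contain $c$. If $c$ is a negative integer, take the class of $0$ and shift it. Every counter constraint is now MSO-definable.

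By induction, for each state formula and each state $s$, the set of $n$ such that the formula holds at $(s,n)$ is effectively MSO-definable. The only case that needs an argument is $\coal{A}\Psi$. The product game consists of finitely many copies of $\nats$. Its moves add known integers, under conditions that are definable by the induction hypothesis. So its winning region is definable by (K1). Finally, substitute the initial counter value, quantify the parameter variables existentially and apply Proposition~\ref{prop:mso}.
\end{proof}

\section{Synthesis with three unknown moduli}

For $\theta\in[0,1)$, the \emph{mechanical word} of slope $\theta$ is the binary sequence
\[
\mw_\theta(n)=\fl{n\theta}-\fl{(n-1)\theta}\qquad(n\ge1).
\]
For irrational $\theta$ it is the (lower) Sturmian word of slope $\theta$ and intercept zero \cite{Lot02}. Note that $\mw_\theta(1)=0$. The $j$th \emph{gap} of a binary word is the distance from its $(j-1)$th one to its $j$th one. The first gap is the position of the first one. We need three elementary facts.
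\begin{enumerate}
\item[(M1)] For real $\gamma\ge0$ we have $\fl{n\gamma}-\fl{(n-1)\gamma}=\fl{\gamma}+\mw_{\{\gamma\}}(n)$. So $\mw_{\{\gamma\}}(n)=1$ exactly when the $n$th of these differences and the first have different parities.
\item[(M2)] For $\theta>0$ put $\theta'=\ce{1/\theta}-1/\theta\in[0,1)$, and put $0'=0$. For $\theta>0$, the $j$th one of $\mw_\theta$ is at position $\ce{j/\theta}=j\ce{1/\theta}-\fl{j\theta'}$, and the $j$th gap is therefore $\ce{1/\theta}-\mw_{\theta'}(j)$. So $\mw_{\theta'}(j)=1$ exactly when the $j$th gap and the first have different parities.
\item[(M3)] A finite prefix of $\mw_\theta$ is unchanged when $\theta$ is increased by a sufficiently small amount, because the floor function is right-continuous.
\end{enumerate}
A non-empty finite word over $\{0,1\}^m$ is \emph{mechanical} if each of its $m$ tracks is a prefix of some $\mw_\theta$. Different tracks may have different slopes. Automata in this section are nondeterministic finite automata.

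\subsection{Arithmetic on many tracks}

\begin{lemma}\label{lem:many}
It is undecidable, given $m$ and an automaton $\auta$ over $\{0,1\}^m$, whether $\auta$ accepts a mechanical word.
\end{lemma}

\begin{proof}
By (K4) and the identity
\[
(x+y)(x+y+1)=x(x+1)+y(y+1)+xy+xy,
\]
solvability in positive integers is undecidable for systems of equations of the forms $x=1$, $x+y=z$ and $z=x(x+1)$. We may assume that for each equation of the last form, the system has a variable $x^+$ that equations of the first two forms force to be $x+1$.

The automaton has one track for each variable. It checks the following regular conditions.
\begin{enumerate}
\item Every track ends with a one, and within each track all gaps have the same parity.
\item For $x=1$: track $x$ contains a single one.
\item For $x+y=z$: the number of ones in track $x$, plus that in track $y$, minus that in track $z$, is $-1$ or $0$ on every prefix and is $0$ on the whole word.
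\item For $z=x(x+1)$: the first one of track $x^+$ coincides with a one of track $z$, and the next one of track $z$ coincides with the first one of track $x$.
\end{enumerate}

Suppose that a mechanical word of length $J$ is accepted. By (M2) and condition~1, the ones of track $x$ are at the multiples of a divisor $k_x$ of $J$. Give $x$ the value $J/k_x$, which is the number of ones in its track. Conditions 2 and 3 give the equations of the first two forms. Condition~4 gives $k_x=k_{x^+}+k_z$. This says that $1/x=1/(x+1)+1/z$, that is, $z=x(x+1)$.

Conversely, take a solution and let $J$ be twice the product of its values. Let track $x$ be the prefix of length $J$ of $\mw_{x/J}$. Its ones are at the multiples of $k_x=J/x$, so conditions 1 and 2 hold. Condition~3 holds because $\fl{u}+\fl{v}-\fl{u+v}\in\{-1,0\}$ for all reals $u,v$. Condition~4 holds because $k_{x^+}=xk_z$ and $k_x=(x+1)k_z$.
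\end{proof}

\subsection{Simulating many tracks with two}

Given $\auta$ over $\{0,1\}^m$, we build an automaton $\autb$ over $\{0,1\}^2$. It applies (M2) repeatedly to the first track, which produces $m$ increasingly slow signals. It then samples all of them at the ones of the second track. A derived signal is only approximately periodic, so $\autb$ also checks that no sample is taken at a moment when the error could matter.

\emph{Ticks.} Every position of the input is a tick of level $0$. The ticks of level $1$ are the ones of the first track. For $i\ge1$, the gap of a tick of level $i$ is the number of ticks of level $i-1$ after the previous tick of level $i$ (or from the start of the input), up to and including the tick itself. A tick of level $i$ is also a tick of level $i+1$ if its gap differs in parity from the gap of the first tick of level $i$. Let $N_i(n)$ be the number of ticks of level $i$ among the positions $1,\dots,n$.

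\emph{Samples.} The ones of the second track are the samples. Let $n_1<n_2<\cdots$ be their positions and let $n_0=0$. A sample is \emph{clean} if
\begin{itemize}
\item it is not a tick of level $1$, and
\item for $2\le i\le m$, the input has a tick of level $i-1$ after the sample, and the first such tick is not a tick of level $i$.
\end{itemize}

\emph{The automaton.} $\autb$ guesses some $J\ge1$ and checks that the first $J$ samples exist and are clean. At the $j$th sample, for $j\le J$, it passes to $\auta$ the letter whose $i$th bit is
\begin{equation}\label{eq:out}
\big(N_i(n_j)-N_i(n_{j-1})-N_i(n_1)\big)\bmod2 .
\end{equation}
It accepts if the checks succeed and $\auta$ accepts these $J$ letters. Finite memory suffices. The number $J$ is guessed by declaring a sample to be the last. For each level, $\autb$ stores two parities for the gaps, two parities for \eqref{eq:out}, and one flag for a pending cleanness check.

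\begin{proposition}\label{prop:sim}
$\autb$ accepts a mechanical word if and only if $\auta$ does.
\end{proposition}

\begin{proof}
Let the input be a prefix of $(\mw_\alpha,\mw_\beta)$. We may assume $\beta>0$, since otherwise there are no samples. Put
\[
\theta_1=\alpha,\qquad\theta_{i+1}=\theta_i',\qquad\gamma_0=1/\beta,\qquad\gamma_i=\theta_i\gamma_{i-1}.
\]
By (M2) and induction on $i$, the $j$th tick of level $i-1$ is a tick of level $i$ if and only if $\mw_{\theta_i}(j)=1$. Hence $N_i(n)=\fl{\theta_iN_{i-1}(n)}$. The $j$th sample is at $n_j=\ce{j\gamma_0}$.

We claim that a clean sample satisfies
\begin{equation}\label{eq:exact}
N_i(n_j)=\fl{j\gamma_i}\qquad(1\le i\le m).
\end{equation}
For $i=1$ we have
\begin{equation}\label{eq:sq1}
\theta_1(n_j-1)\le j\gamma_1\le\theta_1n_j .
\end{equation}
The two outer numbers have the same floor exactly when $n_j$ is not a tick of level $1$, and then \eqref{eq:exact} holds for $i=1$. Let $i\ge2$ and suppose that $N=N_{i-1}(n_j)$ equals $\fl{j\gamma_{i-1}}$. Then
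\begin{equation}\label{eq:sq2}
\theta_iN\le j\gamma_i\le\theta_i(N+1).
\end{equation}
The two outer numbers have the same floor exactly when the $(N+1)$th tick of level $i-1$ is not a tick of level $i$, and then \eqref{eq:exact} holds for $i$. This proves the claim.

Suppose that $\autb$ accepts. By \eqref{eq:exact} and (M1), track $i$ of the word passed to $\auta$ is a prefix of $\mw_{\{\gamma_i\}}$. So $\auta$ accepts a mechanical word.

Conversely, let $\auta$ accept a mechanical word $w$ of length $J$. By (M3) there are non-empty open intervals $I_1,\dots,I_m\subseteq(0,1)$ such that track $i$ of $w$ is a prefix of $\mw_\delta$ for every $\delta\in I_i$. We now choose the numbers $\gamma_i$ first, working backwards, and derive $\alpha$ and $\beta$ from them.

Let $\gamma_{m+1}=0$ and let $\gamma_m\in I_m$ be irrational. For $i=m,\dots,1$ put
\[
\gamma_{i-1}=a_i\gamma_i-\gamma_{i+1},
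\]
where the integer $a_i$ is chosen so that
\begin{enumerate}
\item[(a)] $\gamma_{i-1}$ is irrational, and $\{\gamma_{i-1}\}\in I_{i-1}$ if $i>1$;
\item[(b)] $\gamma_{i-1}>1$, and $\gamma_i/\gamma_{i-1}$ is smaller than the distance from $j\gamma_i$ to $\ints$ for all $1\le j\le J$.
\end{enumerate}
This is possible because $\gamma_i$ is positive and irrational. Its multiples are dense modulo $1$, and at most one value of $a_i$ makes $\gamma_{i-1}$ rational, so infinitely many positive $a_i$ satisfy (a). All large $a_i$ satisfy (b).

By (b), the sequence $\gamma_0,\gamma_1,\dots,\gamma_{m+1}$ is strictly decreasing. Put $\alpha=\gamma_1/\gamma_0$ and $\beta=1/\gamma_0$. We have $\gamma_{i-1}/\gamma_i=a_i-\gamma_{i+1}/\gamma_i$ with $0\le\gamma_{i+1}/\gamma_i<1$. Hence $\theta_i=\gamma_i/\gamma_{i-1}$ for $1\le i\le m$, and the chosen $\gamma_i$ are the numbers that the first part of the proof associates with $\alpha$ and $\beta$. These $\theta_i$ are positive, so each level up to $m$ has infinitely many ticks.

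Let $j\le J$. By (b), no integer is within distance $\theta_i$ of $j\gamma_i$. So the outer numbers in \eqref{eq:sq1} have the same floor, and by induction on $i$ so do those in \eqref{eq:sq2}. On a long enough prefix of $(\mw_\alpha,\mw_\beta)$, the first $J$ samples are therefore clean. Since $\{\gamma_i\}\in I_i$, the word passed to $\auta$ is $w$, and $\autb$ accepts.
\end{proof}

\subsection{Undecidability}

By Lemma~\ref{lem:many} and Proposition~\ref{prop:sim}, it is undecidable whether an automaton $\autb$ over $\{0,1\}^2$ accepts a mechanical word. It remains to produce the two tracks from three moduli.

For positive reals $k_0,k_1,k_2$, list in increasing order the numbers that are a positive integer multiple of some $k_i$. Replace each of them by the letter in $\{0,1\}^3$ that says of which $k_i$ it is a multiple. Call the result the \emph{order word} of $(k_0,k_1,k_2)$. Cut it into blocks that end at the multiples of $k_0$. The $n$th block contains
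\[
\fl{nk_0/k_i}-\fl{(n-1)k_0/k_i}
\]
multiples of $k_i$. By (M1), an automaton that counts these modulo $2$ can compute the $n$th letter of $(\mw_\alpha,\mw_\beta)$, where $\alpha=\{k_0/k_1\}$ and $\beta=\{k_0/k_2\}$, and pass it to $\autb$. Let $\autc$ be the resulting automaton, and let it skip the letter $(0,0,0)$. Call a triple \emph{good} if $\autc$ accepts a prefix of its order word.

\begin{lemma}\label{lem:cone}
If $\autb$ accepts no mechanical word, no triple is good. Otherwise the good triples include a non-empty open cone.
\end{lemma}

\begin{proof}
The first statement holds by construction. If $\autb$ accepts a prefix of $(\mw_\alpha,\mw_\beta)$, then by (M3) there is an $\eta>0$ such that every triple with $k_0/k_1-1\in(\alpha,\alpha+\eta)$ and $k_0/k_2-1\in(\beta,\beta+\eta)$ is good.
\end{proof}

\begin{theorem}\label{thm:three}
Synthesis is undecidable with three modulus parameters $k_0,k_1,k_2$ and no other parameters. This holds for models with a single player $\mathrm{I}$ in which all weights are $+1$, and for the fixed $\qATL$ formula
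\[
\coal{\{\mathrm{I}\}}\ \mathit{ok}\ \mathbf{U}\ (\mathit{ok}\wedge\mathit{acc}),
\qquad\text{where}\quad
\mathit{ok}=\bigwedge_{i=0}^{2}\,(p_i\leftrightarrow r\equiv_{k_i}0).
\]
\end{theorem}

\begin{proof}
The states are the pairs $(q,b)$, where $q$ is a state of $\autc$ and $b\in\{0,1\}^3$. Such a state is labelled $p_i$ if $b_i=1$, and $\mathit{acc}$ if $q$ is accepting. There is a transition of weight $+1$ from $(q,b)$ to $(q',b')$ if $\autc$ can move from $q$ to $q'$ on the letter $b'$. The play starts with counter value $0$, the initial state of $\autc$ and $b=(1,1,1)$.

The formula $\mathit{ok}$ forces the letter read on reaching counter value $n$ to record which $k_i$ divide $n$. So the whole formula holds exactly when $(k_0,k_1,k_2)$ is good. Every non-empty open cone of positive triples contains a triple of integers. By Lemma~\ref{lem:cone}, the instance is positive if and only if $\autb$ accepts a mechanical word.
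\end{proof}

Since the good triples contain an open set, the same reduction applies in several other settings.

\begin{corollary}\label{cor:words}
The following problems are undecidable.
\begin{enumerate}
\item Does a given automaton accept a prefix of $(\mw_\alpha,\mw_\beta)$ for some irrational $\alpha,\beta\in(0,1)$?
\item Does a given automaton accept a prefix of the coding of some billiard trajectory in the unit cube that starts in a corner and never again meets an edge? The coding records the axis orthogonal to each face that is hit.
\item Does a given MSO sentence hold in $(\nats,<,a^\nats,b^\nats,c^\nats)$ for all integers $a,b,c\ge2$? Here $a^\nats$ is the set of powers of $a$.
\end{enumerate}
\end{corollary}

\begin{proof}
For the first problem, (M3) allows us to make both slopes irrational. For the second, the coding for velocity $(v_0,v_1,v_2)$ is the order word of $(1/v_0,1/v_1,1/v_2)$. The trajectory avoids the edges when the pairwise ratios are irrational, and such triples are dense. For the third, the powers greater than $1$ occur in the order given by the order word of $(\log a,\log b,\log c)$, and these triples meet every non-empty open cone of positive triples. Take the sentence stating that $\autc$, started at position $2$, accepts no prefix. In the last two cases we conclude by Lemma~\ref{lem:cone}.
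\end{proof}

\section{Synthesis with unknown weights}

An unknown increment acts like pushing an unknown word onto a stack. The counter can only come back down in bounded steps, so a large increment matters only through its residue. This is in the spirit of the finite summaries used for pushdown games \cite{Wal01}. Appendix~\ref{app:inc} has a direct proof.

\begin{theorem}\label{thm:inc}
Synthesis for $\qATLs$ is decidable for instances whose only parameters are increments and residues.
\end{theorem}

The situation changes once the counter can jump \emph{towards} a recognisable value. The unknown weight can then serve as the width of the tableau of a Turing machine. In Appendix~\ref{app:dec} we check such a tableau with the backward game of \cite{JS07,Ves14}.

\begin{theorem}\label{thm:dec}
Synthesis is undecidable, for two players and a fixed $\qATL$ formula, when the only parameters are
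\textup{(1)} one decrement, or
\textup{(2)} one increment and one threshold, or
\textup{(3)} one increment and one modulus.
\end{theorem}

Together, the four theorems cover every case.

\begin{theorem}\label{thm:all}
For each of the five kinds of parameters, fix a bound in $\nats\cup\{\infty\}$ on the number of parameters of that kind. Synthesis for the instances within these bounds is decidable if and only if the bounds allow no decrement and either
\begin{itemize}
\item no increment and at most two moduli, or
\item no threshold and no modulus.
\end{itemize}
This holds both for $\qATL$ and for $\qATLs$.
\end{theorem}

\begin{proof}
The listed cases are decidable by Theorems \ref{thm:two} and~\ref{thm:inc}. Any other choice of bounds allows a decrement, or three moduli, or an increment together with a threshold or a modulus. Then Theorem \ref{thm:three} or~\ref{thm:dec} applies.
\end{proof}

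\section{Concluding remarks}
\label{sec:concl}

We have determined which constants of a one-counter game model and a $\qATLs$ formula can be left unknown without losing decidability, provided that each unknown has one role. Table~\ref{tab} lists the two maximal decidable cases and the four minimal undecidable ones.

\begin{table}[ht]
\caption{Synthesis for $\qATL$ and $\qATLs$ by number of parameters}
\label{tab}
\begin{center}
\small
\begin{tabular}{ccccc|l}
Thresholds & Residues & Moduli & Increments & Decrements & Synthesis\\
\hline
any & any & 2 & 0 & 0 & decidable\\
0 & any & 0 & any & 0 & decidable\\
\hline
0 & 0 & 3 & 0 & 0 & undecidable\\
0 & 0 & 0 & 0 & 1 & undecidable\\
1 & 0 & 0 & 1 & 0 & undecidable\\
0 & 0 & 1 & 1 & 0 & undecidable
\end{tabular}
\end{center}
\end{table}

The lower bound for three moduli uses neither an opponent nor a decrement. It applies to any formalism in which a finite-state observer sees the order of three strictly periodic events with unknown periods and a common start.

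We have not determined the complexity of the decidable cases. We have also not classified the instances in which the same parameter occurs both as a weight and in a constraint.

\appendix

\section{Full proof of Theorem \ref{thm:inc}}
\label{app:inc}

A set $G\subseteq\nats$ is \emph{$(T,p)$-periodic} if $n\in G\iff n+p\in G$ for all $n\ge T$. A subset of $Q\times\nats$ is $(T,p)$-periodic if its section at each $q\in Q$ is. We write $\nu\sim_{D,P}\nu'$ if, for each increment parameter, its values under $\nu$ and $\nu'$ are at least $D$ and congruent modulo $P$.

A \emph{guarded game} is a parity game on $Q\times\nats$, with $Q$ finite, given by transitions and exits. A transition has a colour and a weight, which is an integer or an increment parameter. An exit ends the play and names the winner. Each transition and each exit has a guard, which is the set of counter values at which it may be used. Guards do not depend on the valuation. They keep the counter non-negative and leave at least one choice in every position. Let $W_\nu$ be the winning region of Verifier under $\nu$.

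We use the following consequence of determinacy and of the prefix independence of the parity condition. If we stop plays at certain positions or moves, and award each stopped play to the player who wins from the position reached, then the winning region does not change.

\begin{lemma}\label{lem:inc}
From $T$, $p$ and bounds on $|Q|$, on the absolute values of the integer weights and on the number of colours, one can compute $D$ and $P$ with the following property. In every guarded game within these bounds whose guards are $(T,p)$-periodic, each $W_\nu$ is $(D,P)$-periodic, and $\nu\sim_{D,P}\nu'$ implies $W_\nu=W_{\nu'}$.
\end{lemma}

\begin{proof}
Let $B\ge1$ bound the integer weights and let $K=2^{B|Q|}$. A play that starts with counter value at least $n+B$ cannot get below $n+B$ without entering the window $[n,n+B)$. Stop it there. Suppose that $n,n'\ge T$ are congruent modulo $p$ and that $W_\nu$ looks the same on their windows. Then the two stopped games are isomorphic, so $(q,n+j)\in W_\nu$ if and only if $(q,n'+j)\in W_\nu$, for all $q$ and $j\ge0$. Two of the numbers $T,T+p,\dots,T+Kp$ form such a pair. Hence every $W_\nu$ is $(D_0,P_0)$-periodic, where $D_0=T+Kp$ and $P_0=K!\,p$.

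We prove the second claim by induction on the number of colours. With no colours there are only exits, and the valuation is irrelevant. Otherwise let $c$ be the least colour. By exchanging the players and shifting the colours if necessary, assume that $c$ is odd. For a set $X$ of positions, obtain $\game[X,\nu]$ by replacing each transition of colour $c$ with two exits, so that Verifier wins exactly when the target of the transition under $\nu$ is in $X$. Let $H_\nu(X)$ be the winning region of $\game[X,\nu]$ under $\nu$. By the remark on stopping plays, $H_\nu(W_\nu)=W_\nu$.

Moreover, $H_\nu(X)=X$ implies $W_\nu\subseteq X$. From a position outside $X$, Falsifier follows a winning strategy of $\game[X,\nu]$. Any transition of colour $c$ then leads outside $X$, and he starts afresh. If this happens infinitely often he wins, because $c$ is odd and least. Otherwise he wins by the last strategy that he started.

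Now let $X=W_\nu$ and $\nu\sim_{D_0,P_0}\nu'$. Since $X$ is $(D_0,P_0)$-periodic, $\game[X,\nu]$ and $\game[X,\nu']$ are the same guarded game. It has fewer colours, and its guards are $(D_0+B,P_0)$-periodic. Take $D$ and $P$ from the induction hypothesis for these bounds, enlarged so that $D\ge D_0$ and $P_0$ divides $P$. If $\nu\sim_{D,P}\nu'$, then $H_{\nu'}(X)=H_\nu(X)=X$, and so $W_{\nu'}\subseteq W_\nu$. The other inclusion follows by symmetry.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:inc}]
All moduli are known, so only finitely many values of the residue parameters need to be tried. Assume therefore that all parameters are increments.

By induction on a state formula, we compute $D$ and $P$ such that, whenever $\nu\sim_{D,P}\nu'$, the formula defines the same $(D,P)$-periodic set of configurations under $\nu$ and $\nu'$. Atomic formulas and Boolean connectives are immediate. For $\coal{A}\Psi$, the product game of Section~\ref{sec:logic} is a guarded game. Its guards describe the truth values of the subformulas and which transitions are enabled. Increments are always enabled. So by the induction hypothesis these guards are the same for $\nu$ and $\nu'$, and they are periodic with computable bounds. Lemma~\ref{lem:inc} applies.

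Take $D$ and $P$ for the input formula. To cover the valuations in which every value is at least $D$, it suffices to model-check those with values in $[D,D+P)$. To cover the others, substitute each value below $D$ for each parameter in turn, and solve the resulting instances recursively. They have one parameter fewer.
\end{proof}

\section{Full proof of Theorem \ref{thm:dec}}
\label{app:dec}

Take a deterministic Turing machine that starts in state $q_0$ on cell $1$ of a blank tape and never moves to the left of that cell. It is undecidable whether such a machine reaches a given state $q_F$. Let $\Delta$ consist of the tape symbols, the \emph{head symbols} (pairs of a state and a tape symbol) and a separator $\#$. Let $\delta\colon\Delta^3\to\Delta$ give the next content of a cell from the contents of the cell and its two neighbours. We let $\#$ remain unchanged, so a head that moves onto it disappears. A triple without a head symbol yields its middle symbol.

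For $y\ge2$ define a sequence $\tau_y$ by
\[
\tau_y(n)=
\begin{cases}
\# & \text{if } n=0\text{ or }n=y,\\
(q_0,\text{blank}) & \text{if } n=1\text{ and }n<y,\\
\text{blank} & \text{if } 1<n<y,\\
\delta\big(\tau_y(n-y-1),\tau_y(n-y),\tau_y(n-y+1)\big) & \text{if } n>y.
\end{cases}
\]
It lists the successive configurations of the machine confined to $y-1$ cells. So the machine reaches $q_F$ if and only if $q_F$ occurs in some $\tau_y$.

The game keeps an index $n$ in the counter, as shown below. The constraint $Z$ expresses $n=0$. In case (3), indices and the width $y$ are read modulo $k$, as numbers in $[0,k)$.
\begin{center}
\begin{tabular}{c|c|c|c|c}
Case & Index $n$ & Weight for $n-1$ & Weight for $n-y$ & $Z$\\
\hline
(1) & $r$ & $-1$ & $-y$ & $r=0$\\
(2) & $z-r$ & $+1$ & $+y$ & $r=z$\\
(3) & $(-r)\bmod k$ & $+1$ & $+y$ & $r\equiv_k0$
\end{tabular}
\end{center}
There are four sink states with loops of weight $0$, labelled $\mathit{win}$, $\mathit{lose}$, $\mathit{zero}$ and $\mathit{nonzero}$. The formula is
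\[
\coal{\{\text{Verifier}\}}\,\mathbf{F}\big(\mathit{win}\vee(\mathit{zero}\wedge Z)\vee(\mathit{nonzero}\wedge\neg Z)\big).
\]
Thus a play can be ended with a test of $Z$ in favour of either player.

\emph{Side conditions.} Let $n\ge0$. A player who asserts $n\ge y$ repeatedly chooses one of three actions.
\begin{itemize}
\item He gives up and loses.
\item He subtracts $y$ from the index, if that transition is enabled, and wins exactly when $Z$ then holds.
\item He announces that he will subtract $1$. Before he does so, the opponent may end the play, in which case the opponent wins exactly when $Z$ holds.
\end{itemize}
If $n\ge y$, the player wins in finitely many steps by going down to index $y$ and then subtracting $y$. Otherwise the opponent wins in finitely many steps by objecting at index $0$. The assertion $n\ge1$ is $\neg Z$. For $c\in\{1,y\}$, the assertion $n\ge c+1$ is the conjunction of $n\ge1$ and $n-1\ge c$. Boolean connectives are handled by choices of the players and by exchanging their roles. So each side condition in the definition of $\tau_y$ has a subgame that Verifier wins exactly when the condition is true.

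\emph{The main game.} Starting from $0$, Verifier increases the counter as often as he likes and then claims a head symbol with state $q_F$. Falsifier may dispute that $n\ge0$. Verifier must then decrease the index some number of times and move to $\mathit{zero}$.

When a symbol $a$ is claimed, Verifier selects a line in the definition of $\tau_y$ that can yield $a$. For the last line he also selects a triple that $\delta$ maps to $a$. Falsifier may challenge the side condition of the line. If he does not, then Verifier wins in the case of the first three lines. For the last line, Falsifier picks a component of the triple. The index is changed accordingly to $n-y-1$, $n-y$ or $n-y+1$, with $y$ subtracted first, and that component becomes the claimed symbol.

Let $y\ge2$. By induction on $n\ge0$, Verifier wins a claim $a$ at index $n$ if and only if $\tau_y(n)=a$. Any given index can be reached in the opening phase, provided that $z$ or $k$ is large enough in cases (2) and (3).

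Let $y\le1$. Falsifier challenges every false side condition, and otherwise picks a component that is a head symbol. The second line is the only one of the first three that yields a head symbol, and its side condition is false. So Verifier never wins.

Hence the formula holds for some valuation if and only if the machine reaches $q_F$. \qed

\end{document}
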